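# The Optimal Exponent of Automata and Monotone Circuits for Length Restricted VLDC Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The length restricted VLDC kernel of Narisawa et al. is a weighted count of the variable-length-don't-care patterns of length at most $\ell$ that match two strings of length at most $n$. We study it for fixed $\ell\ge 7$ and an unbounded alphabet. Let $\alpha=2-2^{1-\lfloor(\ell+1)/4\rfloor}$. We compute the kernel in $O(n^\alpha\log^2 n)$ time by building an automaton for the common patterns. We prove unconditionally that the exponent $\alpha$ is optimal for nondeterministic automata, for weighted automata over any field, and for monotone arithmetic circuits that generate these patterns. Under the combinatorial clique hypothesis, it is also optimal for combinatorial algorithms. Some restriction is necessary: with fast matrix multiplication we obtain $O(n^{2-1/(5\ell^2)})$ time, which is better for $\ell\ge 63$.

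## 1 Introduction

A classifier based on a string kernel evaluates the kernel on many pairs of texts. The cost of one evaluation therefore limits the features that can be used.

Narisawa, Bannai, Hatano, Inenaga and Takeda [1] took *variable-length-don't-care* (*VLDC*) patterns as features. The most accurate kernel in their experiments is the length restricted kernel $K''_\ell$. They compute it in $O(\max\{n^4,\ell2^\ell|\Sigma|^\ell\})$ time from an automaton for the common patterns. They report that large alphabets are costly, and leave lowering the complexity as future work.

Related quantities have been studied for subsequences. The kernel of Lodhi et al. [2] is computed by dynamic programming over pairs of positions. Rousu and Shawe-Taylor [3] visit only the pairs holding equal letters, but there can be quadratically many of these. Elzinga, Rahmann and Wang [4] count distinct common subsequences, again with a quadratic table. Their problem is the closest to ours, because a VLDC pattern counts once however often it occurs. We know of no published subquadratic worst-case algorithm for $K''_\ell$ with general fixed $\ell$, and of no published lower bound.

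In this paper, we determine how far the automaton approach can be improved. Put
$$h=\lfloor(\ell+1)/4\rfloor,\qquad \alpha=2-2^{1-h}.$$
For fixed $\ell$, we build an automaton of size $O(n^\alpha\log^2n)$ and compute the kernel within the same time (Theorem 1). For the lengths $\ell=5,10,15$ used in [1], the exponents are $1$, $3/2$ and $15/8$.

We then construct nested strings that give three matching lower bounds for $\ell\ge7$.

- Automata for the common patterns need $\Omega(n^\alpha)$ transitions, even with nondeterminism or with weights that cancel (Theorem 2).
- Monotone circuits for the generating polynomial of the common patterns need $\Omega(n^\alpha/\log^{6h}n)$ gates (Theorem 3). Such circuits may combine the parts of a pattern in any order.
- Any algorithm with exponent below $\alpha$ yields, by a combinatorial reduction, an algorithm that counts cliques polynomially faster than exhaustive search (Theorem 4).

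These bounds use a growing alphabet. This is unavoidable, since a fixed alphabet admits only constantly many patterns of length at most $\ell$. The last reduction also applies to the wildcard restricted kernel of [1] on binary strings. Finally, we show that matrix multiplication improves the saving in the exponent from $2^{1-h}$ to $\Omega(1/\ell^2)$ (Theorem 6).

Theorems 2 and 3 need no hypothesis. This matters because several standard hypotheses of fine-grained complexity have recently been refuted [5, 6].

We borrow several general techniques. Splitting at a frequency threshold is familiar from cycle detection [7] and sparse matrix multiplication [8]. The circuit bound uses the lower envelopes of Jerrum and Snir [9] and the thin-set method of Gashkov and Sergeev [10]. Encoding cliques by overlapping groups of vertices follows [11, 12]. The rank and fooling-set arguments for automata are classical.

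## 2 Preliminaries

### 2.1 VLDC Patterns and Kernels

A *pattern* is a word $p=\star w_1\star\cdots\star w_k\star$ with $k\ge1$ and $w_1,\dots,w_k\in\Sigma^+$. The $w_r$ are its *blocks*, and $(|w_1|,\dots,|w_k|)$ is its *shape*. Its length $|p|$ counts both letters and stars. It *matches* a string $s$ if its blocks occur in $s$ in this order without overlapping. Let $C_\ell(s,t)$ be the set of patterns of length at most $\ell$ that match both $s$ and $t$.

**Definition 1 (Restricted VLDC Kernels [1]).** *For $\lambda>1$, the* length restricted kernel *is*
$$K''_\ell(s,t)=\sum_{\star w_1\star\cdots\star w_k\star\,\in\, C_\ell(s,t)}\ \sum_{r=1}^k\lambda^{|w_r|}.$$
*The* wildcard restricted kernel *$K'''_{\kappa-1}(s,t)$ is the same sum over the common patterns that have at most $\kappa$ blocks and any length.*

Throughout, $\ell\ge3$, $\kappa$ and the rational number $\lambda$ are fixed, and hidden constants may depend on them. The strings have length at most $n$. We use a word RAM with $O(\log n)$-bit words, and each letter fits in a word.

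Since $4h-1\le\ell\le4h+2$, a pattern of length at most $\ell$ has at most $2h$ blocks. Also, every pattern with $2h-1$ one-letter blocks has length at most $\ell$. We write $[N]=\{1,\dots,N\}$.

### 2.2 Automata and Circuits

An *automaton* reads words over $\Sigma\cup\{\star\}$, and may be nondeterministic and have $\varepsilon$-moves. A *weighted automaton* has weights from a field and no cycle of $\varepsilon$-moves. Its value on a word is the sum, over the accepting paths for that word, of the products of their weights. It *accepts* the words of nonzero value.

A *monotone circuit* has binary $+$ and $\times$ gates. Its inputs are variables and nonnegative real constants.

**Definition 2 (Generating Polynomial).** *With a commuting variable $z_{r,w}$ for each index $r$ and block $w$, let*
$$F_{s,t}=\sum_{\star w_1\star\cdots\star w_k\star\,\in\, C_\ell(s,t)}z_{1,w_1}\cdots z_{k,w_k}.$$

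A monotone circuit for $F_{s,t}$ is a subtraction-free dynamic program that sums over the common patterns with arbitrary block weights. In our lower bounds, the automaton or circuit may depend on $s$ and $t$ in any way.

## 3 An Algorithm to Compute Length Restricted Kernels

A pattern matches a string if and only if *greedy matching* succeeds, where each block is placed at its leftmost occurrence after the previous block.

Consider an occurrence of $w$ in $s$ that ends at position $e$. Its *interval* is the set of $i\ge0$ for which it is the leftmost occurrence of $w$ starting after position $i$. If the preceding occurrence of $w$ ends at $e^-$, the interval is $[e^--|w|+1,\ e-|w|]$. If there is none, it is $[0,\ e-|w|]$. The intervals of a single word are disjoint subsets of $[0,n-1]$.

**Definition 3 (Pairs and Chains).** *Fix a shape $(d_1,\dots,d_k)$. For $1\le r\le k$, an $r$-*pair *is a pair $(e,e')$ such that the same word of length $d_r$ ends at $e$ in $s$ and at $e'$ in $t$. If $I$ and $I'$ are the intervals of these occurrences, its* rectangle *is $I\times I'$ and its* span *is $\max\{|I|,|I'|\}$. The only $0$-pair is $(0,0)$. A* chain *is a sequence $m_0,\dots,m_k$ in which $m_r$ is an $r$-pair and, for $r\ge1$, the rectangle of $m_r$ contains $m_{r-1}$.*

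Greedy matching gives a bijection between the chains and the common patterns of the given shape.

**Lemma 1.** *Let $G\ge1$ and $r\ge1$.*

*(a) At most $2n^2/G$ of the $r$-pairs have span greater than $G$.*

*(b) Each point $(i,j)$ lies in the rectangles of at most $G$ of the $r$-pairs of span at most $G$.*

*Proof.* (a) For a fixed $e'$, its word has at most $n/G$ intervals longer than $G$ in $s$. Sum over $e'$, and then exchange the two strings.

(b) The right end $e-d_r$ of the first interval lies in $[i,i+\lfloor G\rfloor-1]$. The choice of $e$ determines the word, and the word and $j$ determine $e'$. □

**Theorem 1.** *For fixed $\ell\ge3$, one can construct in $O(n^\alpha\log^2n)$ time an acyclic automaton for $C_\ell(s,t)$ with one accepting path per pattern, and a monotone circuit for $F_{s,t}$. The value $K''_\ell(s,t)$ can be computed in the same time.*

*Proof.* There are constantly many shapes, so we may treat each separately. Fix a shape with $k\le2h$ blocks, and put $k_1=\lceil k/2\rceil$ and $k_2=k-k_1$. Both are at most $h$. Sorting gives the occurrence lists and intervals of all words of the relevant lengths in $O(n\log n)$ time.

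Let $Q_0=\{(0,0)\}$ and $G_r=n^{2^{1-r}}$. For $1\le r\le k_1$, let $Q_r$ consist of

- all $r$-pairs of span greater than $G_r$, and
- all other $r$-pairs whose rectangle contains a point of $Q_{r-1}$.

By induction, every chain has $m_r\in Q_r$. Lemma 1 gives $|Q_r|\le 2n^2/G_r+G_r|Q_{r-1}|$, and hence
$$|Q_r|\le(2r+1)\,n^{2-2^{1-r}}=O(n^\alpha).$$
The proof of the lemma lists these sets in $O(n^\alpha\log n)$ time, with a binary search to find each $e'$.

We connect a set of points to a set of rectangles as in a range tree. Each point has an $\varepsilon$-move to each of the $O(\log^2n)$ products of dyadic intervals that contain it. Each rectangle is partitioned into $O(\log^2n)$ such products and receives an $\varepsilon$-move from each of them. There is then exactly one path from a point to a rectangle containing it, and none to any other rectangle. Radix sorting identifies equal products, so this takes $O(\log^2 n)$ time per point or rectangle, plus $O(n)$.

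Connect $Q_{r-1}$ to the rectangles of $Q_r$ in this way. From the rectangle of each pair in $Q_r$, add a path to that pair which reads $\star w$, where $w$ is the word of the pair. With initial state $(0,0)\in Q_0$, this part reads $\star w_1\cdots\star w_{k_1}$.

Apply the same construction to the reversed strings and the last $k_2$ blocks, and reverse its transitions. This part reads $w_{k_1+1}\star\cdots w_k\star$ and ends at its own copy of $(0,0)$, which is the accepting state. It starts at the pair $(\bar\imath,\bar\jmath)$ giving the lengths of the shortest suffixes of $s$ and $t$ that contain these blocks in order.

The two halves fit together exactly when the first half ends in the rectangle $[0,|s|-\bar\imath]\times[0,|t|-\bar\jmath]$. Connect $Q_{k_1}$ to these rectangles, and add a transition reading $\star$ from each rectangle to its pair $(\bar\imath,\bar\jmath)$. The accepting paths now correspond bijectively to the common patterns of the given shape.

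The paths can be counted in topological order with $O(\log n)$-bit numbers. All patterns of one shape have the same weight, so this gives $K''_\ell$. Multiplying by $z_{r,w}$ whenever $w$ is read as the $r$-th block turns the computation into a monotone circuit for $F_{s,t}$. □

The shape $(1,\dots,1)$ shows that, for fixed $k$, the distinct common subsequences of length $k$ can be counted in $O(n^{2-2^{1-\lceil k/2\rceil}}\log^2n)$ time.

## 4 Lower Bounds for VLDC Kernels

In this section $h\ge2$ and $k=2h-1$.

### 4.1 Nested Strings

For an integer $N\ge2$, put $\nu=N^{2^h}$ and $N_j=N^{2^{h-j}}$ for $1\le j\le h$. Then
$$N_{j+1}^2=N_j\quad(j<h),\qquad (N_1\cdots N_j)\,N_j=\nu\quad(j\le h). \tag{1}$$
Let $\mathcal U$ be the set of pairs $(x,y)$ with $x,y\in[N_1]\times\cdots\times[N_h]$. Thus $|\mathcal U|=N^{2^{h+1}-2}=\nu^\alpha$. We write $x_{<j}$ for $(x_1,\dots,x_{j-1})$.

The construction takes $2h$ Boolean *tables*
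$$A_j(x_1,\dots,x_j,y_j),\qquad B_j(y_1,\dots,y_j,x_j)\qquad(1\le j\le h).$$
By (1), each has $\nu$ entries. Let $Z\subseteq\mathcal U$ be the set of pairs at which all the tables equal 1.

For $\xi,\zeta\in[N_j]$, we use letters $a_j(\xi,\zeta)$ for $j\le h$ and $b_j(\xi,\zeta)$ for $j<h$. These letters have *level* $j$. The alphabet thus has $k$ *classes*, which we order as $a_1,\dots,a_h,b_{h-1},\dots,b_1$. For $j<h$, let $U_j$ consist of $k$ copies of a list of all letters of level greater than $j$. Every word of at most $k$ such letters is a subsequence of $U_j$, and $|U_j|=O(N_j)$ by (1).

**Definition 4 (Nested Strings).** *Let $S_h(x_{<h})$ list the letters $a_h(\xi,\zeta)$ with $A_h(x_{<h},\xi,\zeta)=1$. For $j<h$, let*
$$S_j(x_{<j})=U_j\prod_{\xi=1}^{N_j}\Big(L_\xi\ S_{j+1}(x_{<j},\xi)\ R_\xi\ U_j\Big),$$
*where the product denotes concatenation, $L_\xi$ lists the letters $a_j(\xi,\zeta)$ with $A_j(x_{<j},\xi,\zeta)=1$, and $R_\xi$ lists all letters $b_j(\xi,\zeta)$, $\zeta\in[N_j]$. Define $S_j^-$ by the same recursion, starting from $S_h^-=\varepsilon$. Put $s=S_1$ and $s^-=S_1^-$. Define $t$ and $t^-$ likewise from the tables $B_j$, exchanging the roles of the two arguments of each letter.*

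Step $j$ of the recursion contributes $O(N_1\cdots N_j\cdot N_j)$ letters in total. Hence all four strings have length $O(\nu)$. Given a large $n$, we may choose $N$ so that their lengths are at most $n$ and $\nu=\Theta(n)$.

For $(x,y)\in\mathcal U$ and $x',y'\in[N_1]\times\cdots\times[N_{h-1}]$, let
$$v(x,y;x',y')=a_1(x_1,y_1)\cdots a_h(x_h,y_h)\ b_{h-1}(x'_{h-1},y'_{h-1})\cdots b_1(x'_1,y'_1).$$
We state the next two lemmas for $s$. The symmetric statements hold for $t$.

**Lemma 2.** *If $v(x,y;x',y')$ is a subsequence of $s$, then $x_{<h}\le x'$ lexicographically. If $x_{<h}=x'$, then it is not a subsequence of $s^-$, and it is a subsequence of $s$ exactly when $A_j(x_1,\dots,x_j,y_j)=1$ for all $j$.*

*Proof.* Each letter of level $j$ occurs at most once in $S_j(x_{<j})$. For $j<h$, the letter $a_j(x_j,y_j)$ is present exactly when its table entry is 1. It then precedes $b_j(x'_j,y'_j)$ exactly when $x_j\le x'_j$. If $x_j=x'_j$, the letters of higher level between these two form $S_{j+1}(x_{<j},x_j)$. The same holds for $S_j^-$ and $S_{j+1}^-$.

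Apply this for $j=1,2,\dots$, stopping at the first index with $x_j\ne x'_j$. If there is none, the remaining letter $a_h(x_h,y_h)$ must be found in $S_h(x_{<h})$, or in the empty string $S_h^-$, respectively. □

**Lemma 3.** *Every word of length at most $k$ that is a subsequence of $s$ but not of $s^-$ has the form $v(x,y;x_{<h},y')$.*

*Proof.* We prove the following by downward induction on $j$. If a word $v$ of length at most $2(h-j)+1$ is a subsequence of $S_j(x_{<j})$ but not of $S_j^-(x_{<j})$, then its letters have the classes $a_j,\dots,a_h,b_{h-1},\dots,b_j$ in this order, and letters of equal level have equal first arguments. This is clear for $j=h$.

Let $j<h$. The level-$j$ letters of $v$ occur exactly once in each of the two strings, and in the same order. Cut $v$ and both strings at these letters. Some piece $u$ of $v$ embeds in the corresponding piece of $S_j$ but not in that of $S_j^-$.

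The letters of $u$ have level greater than $j$, so this piece of $S_j$ contains none of the displayed copies of $U_j$. It contains some $S_{j+1}(x_{<j},\xi)$, since otherwise the two string pieces would be equal. It is therefore bounded by a letter of $L_\xi$ and a letter of $R_\xi$.

It follows that $|u|\le|v|-2$, and that $u$ is a subsequence of $S_{j+1}(x_{<j},\xi)$ but not of $S^-_{j+1}(x_{<j},\xi)$. By induction, $u$ has the required form and has length $2(h-j)-1$. Hence $v$ consists of just $u$ and the two bounding letters. □

### 4.2 Automata

We identify a word $c_1\cdots c_k$ with the pattern $\star c_1\star\cdots\star c_k\star$, which has length at most $\ell$.

**Theorem 2.** *For fixed $\ell\ge7$ and all large $n$, there are explicit strings $s,t$ of length at most $n$ with the following property. Every automaton or weighted automaton whose accepted patterns of length at most $\ell$ are exactly those of $C_\ell(s,t)$ has $\Omega(n^\alpha)$ transitions.*

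*Proof.* Set all table entries to 1, and fix one of the $N^2$ letters $c=a_h(x_h,y_h)$. Arrange the patterns $v(x,y;x',y')$ in a square array with rows $(x_{<h},y_{<h})$ and columns $(x',y')$, both ordered lexicographically. Its side is $\nu^\alpha/N^2$. The row determines the part of the pattern before $c$, and the column determines the part after $c$. By Lemma 2, all diagonal patterns are accepted, and no pattern below the diagonal is accepted.

For an unweighted automaton, choose an accepting path for each diagonal pattern. If two of these paths used the same transition to read $c$, exchanging their endings would give an accepted pattern below the diagonal.

For a weighted automaton, the array of values is triangular with nonzero diagonal, so it has full rank. It factors through the matrix of $c$-transitions. That matrix therefore has at least $\nu^\alpha/N^2$ nonzero entries.

In both cases, at least $\nu^\alpha/N^2$ transitions read $c$. Summing over $c$ proves the theorem. □

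### 4.3 Monotone Circuits

A circuit need not read a pattern from left to right, so it can treat $a_j$ and $b_j$ together. To defeat this, we choose the tables at random. Regard an element of $\mathcal U$ as assigning the value $(x_j,y_j)$ to each level $j$.

**Lemma 4.** *Let $g=\lceil3\log_2\nu\rceil$ and $T=g^{2h}$. For large $N$, there are tables such that $|Z|=\Omega(\nu^\alpha)$ and the following holds. Let $X$ be a set of assignments to the levels in some $J\subseteq[h]$, and let $Y$ be a set of assignments to the other levels. If $X\times Y\subseteq Z$, then $\min\{|X|,|Y|\}\le T$.*

*Proof.* Choose all entries independently and uniformly. The expectation of $|Z|$ is $4^{-h}\nu^\alpha$, and always $|Z|\le\nu^\alpha$. Hence $|Z|\ge4^{-h}\nu^\alpha/2$ with probability at least $4^{-h}/2$.

A *grid* in a table consists of a partition of its arguments into two groups and $g$ distinct assignments to each group, such that all $g^2$ combined entries are 1. The probability that some table has a grid is $O(\nu^{2g}2^{-g^2})=o(1)$. Fix tables with large $Z$ and no grid.

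Suppose that $X\times Y\subseteq Z$ and $|X|,|Y|>T$. Then some level $i\in J$ takes more than $g^2$ values in $X$, and some level $j\notin J$ takes more than $g^2$ values in $Y$. Exchanging $X$ and $Y$ if necessary, assume $i<j$. One of $x_i$ and $y_i$ takes more than $g$ values in $X$.

If it is $x_i$, split the arguments of $A_j$ according to whether their level lies in $J$. One group includes $x_i$, and the other includes both $x_j$ and $y_j$. Thus $X$ and $Y$ each have at least $g$ distinct projections to their group, and these form a grid. If it is $y_i$, we obtain a grid in $B_j$. Both cases are contradictions. □

**Theorem 3.** *For fixed $\ell\ge7$ and all large $n$, there are strings $s,t$ of length at most $n$ such that every monotone circuit computing a polynomial with the same monomials as $F_{s,t}$ has $\Omega(n^\alpha/\log^{6h}n)$ gates.*

*Proof.* Take the tables of Lemma 4. We first extract a circuit whose monomials correspond to $Z$.

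Set $z_{r,w}=0$ unless $r\le k$ and $w$ is a single letter of the $r$-th class. Eliminate the gates that now compute zero. Put $W_j=N_{j+1}\cdots N_h$, and let $H$ be a sufficiently large number. Give the remaining variables the following costs, according to their letters:
$$a_j(\xi,\zeta):\ -H-(\xi+\zeta)W_j,\qquad b_j(\xi,\zeta):\ -H+(\xi+\zeta)W_j\qquad(j<h),$$
and $-H$ for $a_h(\xi,\zeta)$. The cost of a monomial is the sum of the costs of its factors. Thus the monomial of $v(x,y;x',y')$ costs
$$-kH+\sum_{j<h}(x'_j-x_j)W_j+\sum_{j<h}(y'_j-y_j)W_j .$$
The $W_j$ are mixed-radix place values. For a common pattern, Lemma 2 therefore shows that both sums are nonnegative, and that both vanish only if $x'=x_{<h}$ and $y'=y_{<h}$. Monomials with fewer than $k$ factors cost more than $-kH$, since $H$ is large. As $Z\ne\emptyset$, the cheapest monomials are exactly those of the patterns $v(x,y;x_{<h},y_{<h})$ with $(x,y)\in Z$.

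For polynomials with nonnegative coefficients, the cheapest part of a product is the product of the cheapest parts. The cheapest part of a sum is the cheapest part of one summand, or the sum of both cheapest parts. So bypassing some addition gates yields a circuit for the cheapest part of the output, as in [9].

Now set the variables of the letters $b_j$ to 1, and delete the gates that do not lead to the output. The result is a circuit, no larger than the original, for a polynomial $f$ with the monomials
$$\prod_{j=1}^h z_{j,\,a_j(x_j,y_j)},\qquad(x,y)\in Z.$$

We count its gates by the method of [10]. For a gate or input $\gamma$, let $M(\gamma)$ be the set of monomials it computes. Let $M^*(\gamma)$ be the set of monomials $m$ such that $mm'$ is a monomial of $f$ for every $m'\in M(\gamma)$. Since $\gamma$ leads to the output and nothing cancels, $M^*(\gamma)$ is nonempty. Hence all members of $M(\gamma)$ use the same set of levels, once each, and all members of $M^*(\gamma)$ use the other levels.

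Call $\gamma$ *large* if $|M(\gamma)|>T$. Lemma 4 then gives $|M^*(\gamma)|\le T$. The inputs are not large, while the output is large for large $N$.

For each monomial of $f$, walk from the output through large gates $\gamma$, maintaining a factorization $mm'$ of the monomial with $m\in M^*(\gamma)$ and $m'\in M(\gamma)$.

- At an addition gate, choose a child that computes $m'$. Move to it if it is large, and stop otherwise. At most $T\cdot2T$ monomials stop at this gate.
- At a multiplication gate, factor $m'$ into monomials of the two children. If a child is large, move to it and absorb the other factor into $m$. Otherwise stop. At most $T\cdot T^2$ monomials stop at this gate.

Every walk stops, so there are at least $|Z|/T^3=\Omega(n^\alpha/\log^{6h}n)$ gates. □

### 4.4 Counting Cliques

We next consider algorithms that output only the kernel value.

**Theorem 4.** *Let $h\ge2$, $\alpha=2-2^{1-h}$, $q=2^{h+1}-2$ and $\beta\ge1$. Suppose that one of the following can be computed in $O(n^\beta)$ time:*

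*(a) $K''_\ell$ over an unbounded alphabet, for some $\ell$ with $\lfloor(\ell+1)/4\rfloor=h$;*

*(b) $K'''_{\kappa-1}$ over the binary alphabet, for some $\kappa\in\{2h-1,2h\}$.*

*Then the $q$-cliques of an $N$-vertex graph can be counted in $N^{q\beta/\alpha+o(1)}$ time. The reduction evaluates the kernel constantly many times and uses no matrix multiplication.*

*Proof.* Read each element of $[N_j]$ as a tuple of $2^{h-j}$ vertices, so that $(x,y)\in\mathcal U$ is a tuple of $q$ vertices. Set a table entry to 1 exactly when the vertices in its arguments are distinct and pairwise adjacent.

All coordinates of $x$ occur together in $A_h$, and all coordinates of $y$ occur together in $B_h$. The coordinates $x_i$ and $y_j$ occur together in $A_j$ if $i\le j$, and in $B_i$ if $i\ge j$. Thus $|Z|$ is $q!$ times the number of $q$-cliques. The four nested strings can be built in $O(\nu)$ time, and $\nu=N^{q/\alpha}$.

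Let $\chi(\sigma,\tau)$ be the number of common subsequences of $\sigma$ and $\tau$ with exactly one letter from each class. Since $s^-$ and $t^-$ are subsequences of $s$ and $t$, Lemmas 2 and 3 give
$$|Z|=\chi(s,t)-\chi(s^-,t)-\chi(s,t^-)+\chi(s^-,t^-).$$
In case (a), put $\kappa=\lfloor(\ell-1)/2\rfloor\in\{2h-1,2h\}$. In either case, if $\kappa=2h$, append to all four strings one new letter, which forms a class of its own. This does not change the four values of $\chi$, and there are now exactly $\kappa$ classes. It remains to compute $\chi(\sigma,\tau)$ from kernel values. Below, $D$ ranges over the sets of classes.

(a) Obtain $\sigma_D$ from $\sigma$ by deleting the letters of the classes in $D$ and inserting a new letter $\#$ between consecutive letters. Obtain $\tau'$ from $\tau$ by inserting a different new letter between consecutive letters. Common patterns then have one-letter blocks, and they have length at most $\ell$ exactly when they have at most $\kappa$ blocks. Inclusion–exclusion gives
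$$\sum_D(-1)^{|D|}K''_\ell(\sigma_D,\tau')=\kappa\lambda\,\chi(\sigma,\tau).$$

(b) Give the letters $c$ distinct binary codewords $\hat c$ of a common length $d=O(\log\nu)$, $d\ge4$, each beginning with $10$ and ending with $01$. Let $\tau'$ list the codewords of the letters of $\tau$, with $1^d$ before, between and after them. Put
$$E_c=0^d\ \hat c[1,d-1]\ 0^d\ \hat c[2,d]\ 0^d .$$
Obtain $\sigma_D$ by replacing each letter $c$ of $\sigma$ with the *slot* $E_c^{\kappa}\,0^d\,\hat c\,0^d\,E_c^{\kappa}$, omitting the central $\hat c$ if the class of $c$ is in $D$. These strings have length $O(\nu\log\nu)$.

Codewords occur only at their intended places. In $\tau'$, this is because the zeros at positions $2$ and $d-1$ of an occurrence must lie in the same intended codeword. In $\sigma_D$, the first and last ones of an occurrence cannot be separated by $0^d$, and the truncated codewords are too short to contain both. Moreover, codewords are flanked by ones in $\tau'$ and by zeros in $\sigma_D$.

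Fix a pattern $p$ with at most $\kappa$ blocks that matches $\tau'$. None of its blocks contains $0^d$. If a block properly contains a codeword, then $p$ matches no $\sigma_D$, because of the flanking letters.

Otherwise, we claim that $p$ matches $\sigma_D$ exactly when its blocks can be assigned to the slots in nondecreasing order as follows. A slot for $c$ receives any number of substrings of $E_c$ and, if the class of $c$ is not in $D$, at most one block equal to $\hat c$.

Such an assignment gives a match, since the slot has $\kappa$ copies of $E_c$ on each side of its center. Conversely, given a match, assign each block to the slot in which it starts. An all-zero block is a substring of every $E_c$. Any other block lies within one full or truncated codeword and the adjacent copies of $0^d$. Unless it is the full codeword $\hat c$, it misses the first or last position of $\hat c$, and so it is a substring of $E_c$. This proves the claim.

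If some class has no codeword among the blocks of $p$, the claim shows that adding this class to $D$ does not affect whether $p$ matches $\sigma_D$. Such patterns cancel in the alternating sum over $D$. Each remaining pattern consists of one codeword from each class. It can match $\sigma_D$ only for $D=\emptyset$, and it matches both $\sigma_\emptyset$ and $\tau'$ exactly when it encodes a common subsequence of $\sigma$ and $\tau$. Therefore
$$\sum_D(-1)^{|D|}K'''_{\kappa-1}(\sigma_D,\tau')=\kappa\lambda^d\,\chi(\sigma,\tau).$$
In both cases the total time is $\nu^{\beta+o(1)}$. □

The *combinatorial clique hypothesis* states that, for fixed $q\ge3$, combinatorial algorithms need $N^{q-o(1)}$ time to detect a $q$-clique [11, Hypothesis 1.3]. Here "combinatorial" has its usual informal meaning, which excludes fast matrix multiplication and similar algebraic methods. Under this hypothesis, Theorem 4 rules out every exponent $\beta<\alpha$ for combinatorial algorithms in cases (a) and (b).

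## 5 An Algorithm Based on Matrix Multiplication

In this section we show that, for large $\ell$, the lower bounds do not extend to all algorithms. We use the following result.

**Theorem 5 ([13]).** *For every fixed $\eta>0$, a $g\times\lfloor g^{0.3}\rfloor$ matrix and a $\lfloor g^{0.3}\rfloor\times g$ matrix can be multiplied with $O(g^{2+\eta})$ arithmetic operations.*

**Lemma 5.** *Consider two lists of at most $m$ sparse vectors. Each vector has a key and at most $R$ nonzero entries, all equal to $\pm1$. Suppose that $M$ pairs of vectors, one from each list, have equal keys. For every fixed $\eta>0$, the inner products of all these pairs can be computed in $O((M+mR^{16})(mR)^\eta)$ time.*

*Proof.* For each key, split the vectors of each list into groups of $g=R^8$, padding with zero vectors. Take one group from each list. Following [8], call a coordinate *frequent* if it is nonzero in more than $g/R$ vectors of the first group.

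There are at most $R^2=g^{1/4}$ frequent coordinates, and Theorem 5 handles their contribution. The other coordinates contribute at most $g\cdot R\cdot g/R=g^2$ nonzero products, which we enumerate.

A key with $a\ge1$ vectors in the first list and $b\ge1$ in the second gives $\lceil a/g\rceil\lceil b/g\rceil$ pairs of groups. This number times $g^2$ is at most $(a+g)(b+g)$, and these bounds sum to $O(M+mg^2)$. Choosing a small enough exponent in Theorem 5 absorbs the logarithmic factors. □

**Theorem 6.** *For fixed $\ell\ge3$, $K''_\ell(s,t)$ can be computed in $O(n^{2-1/(5\ell^2)})$ time.*

*Proof.* We count the chains of a fixed shape with $k$ blocks. Let $\delta=1/(18k^2)$. Since $k<\ell/2$, we have $\delta>1/(5\ell^2)$. It therefore suffices to achieve $O(n^{2-\delta+\eta})$ time for every $\eta>0$.

The *scale* of an interval $I$ is the least $\theta\in\{0,\dots,k+1\}$ with $|I|\le n^{\theta\delta}$, or $k+2$ if there is none. There are constantly many ways to prescribe the scales of the $2k$ intervals of a chain. Fix one, and let *layer* $r$ consist of the occurrences and $r$-pairs with the prescribed scales.

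Take the larger of the two scales in each layer. These $k$ numbers miss some value $\theta+1\in\{1,\dots,k+1\}$. Put $G=n^{\theta\delta}\le n^{k\delta}$. Each layer is then of one of two kinds:

- *narrow*: all its intervals have size at most $G$;
- *wide*: in one of the two strings, all its intervals have size greater than $Gn^\delta$.

We also regard layer $0$ as wide. We add a wide layer $k+1$ with a single pair, both of whose intervals are $[0,\infty)$. By Lemma 1(a), every wide layer has $O(n^{2-\delta}/G)$ pairs.

For a pair of layer $r$, let $\mu_r$ count the partial chains from $(0,0)$ to it. We want the single value of $\mu_{k+1}$. It suffices to compute $\mu_{r'}$ from $\mu_r$ for consecutive wide layers $r<r'$.

Let $i$ be an end position of layer $r$ in $s$, and let $u$ be a tuple of blocks for the layers strictly between $r$ and $r'$. Let $f_u(i)$ be the position reached by matching $u$ greedily from $i$. Leave it undefined if matching fails or uses an interval of the wrong scale. These layers are narrow, so each step has at most $G$ choices. Hence $f_u(i)$ is defined for at most $R=\lceil G^k\rceil$ tuples, and then lies in $[i,i+\Lambda]$, where $\Lambda=k(\lceil G\rceil+\ell)=O(G)$.

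Let $X_i$ be the indicator vector of these tuples. For an end position $e$ of layer $r'$ with interval $I_e$, define $\Delta_{i,e}$ by
$$\big(\mathbf 1[f_u(i)\in I_e]\big)_u=\mathbf 1[i\in I_e]\,X_i+\Delta_{i,e}.$$
This vector has at most $R$ nonzero entries, all $\pm1$. Call $(i,e)$ *critical* if $I_e$ contains some but not all of $[i,i+\Lambda]$. If $(i,e)$ is not critical, then $\Delta_{i,e}=0$.

Distinct $e$ give distinct right ends of $I_e$, and the nonzero left ends are distinct as well. So each $i$ belongs to $O(G)$ critical pairs, which can be listed from these ends. For $r'=k+1$ there are none. Define $X'_j$, $I'_{e'}$ and $\Delta'_{j,e'}$ in the same way for $t$. Then
$$\mu_{r'}(e,e')=\sum_{(i,j)}\mu_r(i,j)\,\Big\langle \mathbf 1[i\in I_e]X_i+\Delta_{i,e},\ \ \mathbf 1[j\in I'_{e'}]X'_j+\Delta'_{j,e'}\Big\rangle ,$$
where $(i,j)$ ranges over the pairs of layer $r$. We expand this into four terms and apply Lemma 5 to each, listing $\Delta$-vectors only for critical pairs. Sums over rectangles are computed as in Theorem 1.

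For $\langle X_i,X'_j\rangle$, the key is the word of layer $r$, taken to be empty if $r=0$. There are $O(n^{2-\delta}/G)$ pairs with equal keys. Place $\mu_r(i,j)\langle X_i,X'_j\rangle$ at the point $(i,j)$, and sum over $I_e\times I'_{e'}$.

For $\langle\Delta_{i,e},X'_j\rangle$, use the same key. There are $O(n^{2-\delta})$ pairs with equal keys. Place $\mu_r(i,j)\langle\Delta_{i,e},X'_j\rangle$ at the point $(e,j)$, and sum over $\{e\}\times I'_{e'}$. The term $\langle X_i,\Delta'_{j,e'}\rangle$ is symmetric.

For $\langle\Delta_{i,e},\Delta'_{j,e'}\rangle$, the key consists of the words of both layers $r$ and $r'$. By symmetry, assume that the intervals of layer $r'$ in $t$ are longer than $G$. There are $O(n^{2-\delta})$ choices of $(i,j,e)$. For each, the intervals $I'_{e'}$ having the same word as $e$ are disjoint, so only $O(1)$ of them meet $[j,j+\Lambda]$. Thus there are again $O(n^{2-\delta})$ pairs with equal keys, and we add their contributions directly.

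Each application of Lemma 5 involves $m=O(nG)$ vectors, which can be built in $O(mR\log n)$ time. Since
$$mR^{16}=O(n^{1+17k^2\delta})=O(n^{2-\delta}),$$
the total time is $O(n^{2-\delta+\eta})$ for every $\eta>0$. □

For $\ell\ge63$ we have $h\ge16$, and so $2^{h-1}>5(4h+2)^2\ge5\ell^2$. In this range, the running time of Theorem 6 is polynomially smaller than the lower bounds of Theorems 2 and 3.

## 6 Conclusions and Future Work

We have shown that, for fixed $\ell\ge7$ and an unbounded alphabet, $2-2^{1-\lfloor(\ell+1)/4\rfloor}$ is the optimal exponent for representing the common VLDC patterns of length at most $\ell$ by automata or monotone circuits. The length restricted kernel can be computed with this exponent. Under the combinatorial clique hypothesis, no combinatorial algorithm has a smaller one.

The optimal exponent for arbitrary algorithms remains open, and Theorem 6 shows that it is strictly smaller for large $\ell$. For the wildcard restricted kernel we have proved only a conditional lower bound. It would be interesting to know whether blocks of unbounded length force a larger exponent.
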